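# HALF AN ANGLE PER FEATURE: ARBITRARY REAL-VALUED ORDERS IN ROTATION-BASED ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Relation-aware feature interaction lets the order of a feature depend on the features that accompany it. The Rotative Factorization Machine (RFM) computes these orders with rotation-based attention. Its expressiveness proof spends $N$ attention dimensions and $N$ auxiliary embedding coordinates to realize an arbitrary binary dependency table on $N$ features. We study how far these costs can be reduced when weights and precision are unrestricted. For real-valued orders, one head with $\lfloor N/2\rfloor+3$ angles approximates every $N\times N$ table to any accuracy. Almost every table needs $N/2$ angles, whereas dot-product attention needs dimension $N$. For binary orders, $(1/4+o(1))N$ angles suffice for every table. This halves the bound that follows from the sign-rank theorem of Alon, Frankl and Rödl, though it does not meet the lower bound of $N/32$. In both cases one auxiliary embedding coordinate is enough. The binary construction also shows that almost all $N\times N$ sign matrices have sign-rank at most $0.293N$ for large $N$, improving their $(1/2+o(1))N$ bound for such matrices.

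## 1 INTRODUCTION

Tasks such as click-through rate prediction depend on interactions among categorical features, and the weight that a feature deserves often changes with its context. RFM models this by giving each ordered pair of features its own *interaction order*. The order is the sigmoid of a weighted sum of cosines of angle differences. Theorem 3.1 of the RFM paper supports this design by showing that any binary dependency function can be realized.

The proof of that theorem stores the truth table in the embeddings. It appends $N$ auxiliary coordinates, where $N$ is the total number of features, and uses one head per field, with $N$ attention dimensions in total. Existing results offer a partial improvement. Small rotations imitate a dot product, and every $N\times N$ sign matrix has sign-rank at most $(1/2+o(1))N$ (Alon et al., 1985). About $N/2$ angles therefore suffice for binary orders.

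Two questions remain. First, the orders that RFM learns are real numbers. For these, sign-rank gives nothing, and a dot product needs the full dimension $N$. Second, it is unclear whether rotation can do more than imitate a dot product. An angle expands into two real coordinates, but it has only one degree of freedom.

We show that one angle can do the work of two dimensions on unstructured tables. The idea is to divide the features into a few classes and linearize the cosine at a different base angle for each class. One angle then yields a *twisted product*, which is a rank-one matrix whose blocks are rescaled independently. For real-valued orders, twisted products give the optimal dimension $N/2$ up to an additive 3. For binary orders, they let queries and keys each fix half of the signs, which gives $(1/4+o(1))N$. To our knowledge, these are the first bounds for this attention mechanism that go below those inherited from rank and sign-rank.

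## 2 PRELIMINARY

There are $m\ge2$ fields with disjoint vocabularies of sizes $n_1,\dots,n_m$. Let $\Omega$ be the set of all features, $N=|\Omega|$, and $n_{\max}=\max_j n_j$. A head of dimension $d$ maps the embedding of a feature $x$ linearly to query and key angles $\theta^Q(x),\theta^K(x)\in\mathbb R^d$. The order of $y$ in the interaction centered at $x$ is

$$\alpha(x,y)=\mathrm{Sigmoid}\big(S(x,y)\big),\qquad S(x,y)=\sum_{k=1}^d w_k\cos\big(\theta^Q_k(x)-\theta^K_k(y)\big).\tag{1}$$

This is Eq. 5 of the RFM paper, where the dimension is written $d'$.

For a given shape, let $\mathcal R_d$ be the set of logit matrices $S$ obtained from arbitrary real weights and angles, and let $\overline{\mathcal R}_d$ be its closure. We use three quantities.

- For a real matrix $X$, $\rho(X)$ is the least $d$ with $X\in\overline{\mathcal R}_d$.
- For a $\pm1$ matrix $M$, $\rho_\pm(M)$ is the least $d$ for which some $S\in\mathcal R_d$ has exactly the signs of $M$.
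- The *sign-rank* of $M$ is the least rank of a real matrix with exactly these signs. It is the dot-product analogue of $\rho_\pm$.

Strict inequalities survive small perturbations, so $\overline{\mathcal R}_d$ may replace $\mathcal R_d$ in the definition of $\rho_\pm$. Once the signs are right, scaling $w$ drives the orders to 0 and 1, as in the RFM paper. Every matrix in $\mathcal R_d$ has rank at most $2d$. For an $N\times N$ matrix, $N$ angles always suffice: choose keys in $\{0,\pi\}$ whose cosines form an invertible matrix, take large equal weights, and solve for the queries.

## 3 METHODOLOGY

We first turn angles into twisted products (Section 3.1). We then treat real-valued orders (Section 3.2) and binary orders (Section 3.3), and apply the results to RFM (Section 3.4).

### 3.1 FROM ANGLES TO TWISTED PRODUCTS

Give each row $x$ a class $j(x)\in\{1,2\}$, and give each column $y$ one of $L\ge2$ classes $l(y)$. For a real $2\times L$ matrix $C$, let $C\star X$ be the matrix with entries $C(j(x),l(y))\,X(x,y)$. A **twisted product** is a matrix

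$$C\star(uv^\top),\tag{2}$$

where $u$ and $v$ are real vectors. Taking $C$ to be all ones gives an ordinary rank-one matrix.

**Lemma 3.1.** *If $X$ is a sum of $r$ twisted products with the same classes, then $\rho(X)\le r+L$. The matrix $C$ may differ from term to term. See proof in Appendix A.1.*

The overhead $L$ is paid once, whatever the number of terms.

### 3.2 REAL-VALUED ORDERS

A dot-product head on an $N\times N$ table has $2Nd$ parameters, but $d^2$ of them are lost to changes of basis. This is why it needs $d=N$. Rotation-based attention attains its parameter count.

**Theorem 3.2.** *Let $n\ge2$ and $\ell\ge1$ be integers, and consider real $n\times\ell n$ matrices.*

1. *Every matrix $X$ satisfies $\rho(X)\le\frac{\ell}{\ell+1}n+2\ell+1$. Almost every matrix is exactly of the form $S$ in Eq. 1 with at most this many angles.*
2. *Almost every matrix satisfies $\rho(X)\ge\frac{\ell}{\ell+1}n$.*

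*In particular, the maximum of $\rho$ over $N\times N$ matrices lies between $N/2$ and $\lfloor N/2\rfloor+3$. See proof in Appendix A.2.*

The difficulty in part 1 is that a parameter count does not provide real solutions for all targets. We fix the twists $C$ in advance, and each twisted product is then found by solving its own linear system.

### 3.3 BINARY ORDERS

**Sharing the Work.** The construction of Alon et al. (1985) fixes the vectors on one side and lets the other side fit all the signs. We use both sides. We cut the table into blocks and split each block into four quarters. The queries fit two opposite quarters, and the keys fit the other two. The twists ensure that each side dominates on the quarters assigned to it.

**Theorem 3.3.** *Every $N\times N$ sign matrix $M$ satisfies $\rho_\pm(M)\le(1/4+o(1))N$, uniformly in $M$. Almost all of them satisfy $\rho_\pm(M)>N/32$. See proof in Appendices A.3 and A.4.*

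**Removing the Twists.** Without twists, the two sides interfere on every entry. For typical tables they can still cooperate, which improves the dot-product baseline as well.

**Theorem 3.4.** *All but an $o(1)$ fraction of $N\times N$ sign matrices have sign-rank at most $(1-1/\sqrt2+o(1))N$. See proof in Appendix A.5.*

### 3.4 DISCUSSION

Two different features of one field never occur together. The lower bounds for RFM therefore use only *cross-field* pairs.

**Theorem 3.5.** *Consider one self-attentive rotation layer in which the orders for each query field are read from one designated head. Different fields may designate the same head.*

1. *For every $f:\Omega\times\Omega\to[0,1]$ and $\varepsilon>0$, one head of dimension $\lfloor N/2\rfloor+3$ achieves $|\alpha-f|\le\varepsilon$ on all pairs. If $f$ is binary, dimension $(1/4+o(1))N$ suffices. Both constructions use one auxiliary embedding coordinate, of arbitrarily small magnitude.*
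2. *For almost every real-valued $f$, approximating $f$ arbitrarily well on cross-field pairs requires total head dimension at least $(N-n_{\max})/2$. For some binary $f$, it requires more than $(N-n_{\max})/32$.*
3. *If no two fields share a head, as in the proof in the RFM paper, the first bound in part 2 rises to $N-n_{\max}$.*

*See proof in Appendix A.6.*

When $n_{\max}=o(N)$, the optimal dimension for real-valued orders is thus $(1/2+o(1))N$, and reaching it requires fields to share heads. Table 1 compares the bounds.

Table 1: Dimension needed for $N\times N$ tables, omitting $o(N)$ terms in the binary rows.

| Tables | Attention | Earlier upper bound | Upper bound here | Lower bound |
|---|---|---|---|---|
| Real, all | Dot product | $N$ | – | $N$ |
| Real, all | Rotation | $N$ | $\lfloor N/2\rfloor+3$ | $N/2$ |
| Binary, all | Rotation | $N$ (RFM), $N/2$ (via sign-rank) | $N/4$ | $N/32$ |
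| Binary, almost all | Dot product | $N/2$ | $0.293N$ | $N/16$ |

**Scope.** The results concern representation, and we report no experiments. The constructions use large weights and high precision, and we make no claim about training. The saving is in the number of angles, each of which still costs two real coordinates to evaluate. The lower bounds concern the orders computed by one layer, rather than the final output of a deeper network.

## 4 RELATED WORK

**Dimension of Attention.** Bhojanapalli et al. (2020) identify the low-rank bottleneck of dot-product heads. Likhosherstov et al. (2023) show that sparse attention patterns admit much smaller dimensions. Jerad et al. (2026) study rotary attention, whose rotation angles are tied to positions. In RFM the angles are free functions of the features, and we consider arbitrary dense tables.

**Sign-Rank.** Alon et al. (1985) prove that the maximum sign-rank of an $N\times N$ matrix is linear in $N$ and at most $(1/2+o(1))N$. See also Alon et al. (2016). We know of no earlier improvement of the constant $1/2$, even for random matrices. We reuse their sign-change construction inside each block, and our binary lower bounds are their counting argument. The proof of Theorem 3.4 also borrows the method of Kudekar et al. (2017), which combines symmetry, a sharp threshold and an area identity to show that codes achieve erasure capacity. The resulting lemma is an analogue of the theorem of Cover (1965) for vectors that are not in general position.

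**Phase-Only and Tensor Factorizations.** RotatE (Sun et al., 2019) represents relations by rotations. In hybrid beamforming, a matrix of rank $r$ is factored with one phase-only factor of width $2r$ (Sohrabi & Yu, 2016). In Eq. 1 both factors are phase-only. Our limit in Lemma 3.1 is in the spirit of border rank. The linear system in Appendix A.2 adapts an idea of ten Berge (2000) for the typical rank of tall real tensors.

## 5 CONCLUSION

We determined, to within three angles, the dimension that rotation-based attention needs for arbitrary real-valued square tables. We also reduced the dimension for binary tables to a quarter of that used in the RFM paper. Three cases are not settled: the binary constant between $1/32$ and $1/4$, real-valued tables with a non-integer aspect ratio, and the exact dimension when one field holds a constant fraction of the features.

## REFERENCES

- *Rotative Factorization Machines.* Cited as "the RFM paper".
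- N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.
- N. Alon, S. Moran, A. Yehudayoff. Sign rank versus VC dimension. COLT, 2016.
- S. Bhojanapalli, C. Yun, A. S. Rawat, S. Reddi, S. Kumar. Low-rank bottleneck in multi-head attention models. ICML, 2020.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.
- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electronic Computers, 1965.
- S. Jerad, A. Svete, J. Li, R. Cotterell. Disentangling the expressivity of RoPE. arXiv:2608.11909, 2026.
- S. Kudekar, S. Kumar, M. Mondelli, H. Pfister, E. Şaşoğlu, R. Urbanke. Reed–Muller codes achieve capacity on erasure channels. IEEE Trans. Information Theory, 2017.
- V. Likhosherstov, K. Choromanski, A. Weller. On the expressive flexibility of self-attention matrices. AAAI, 2023.
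- G.-C. Rota. On the foundations of combinatorial theory I. Z. Wahrscheinlichkeitstheorie, 1964.
- F. Sohrabi, W. Yu. Hybrid digital and analog beamforming design for large-scale antenna arrays. IEEE J. Selected Topics in Signal Processing, 2016.
- Z. Sun, Z.-H. Deng, J.-Y. Nie, J. Tang. RotatE: Knowledge graph embedding by relational rotation in complex space. ICLR, 2019.
- M. Talagrand. On Russo's approximate zero-one law. Annals of Probability, 1994.
- J. M. F. ten Berge. The typical rank of tall three-way arrays. Psychometrika, 2000.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.
- T. Zaslavsky. Facing up to arrangements. Memoirs AMS, 1975.

# A THEORETICAL ANALYSIS

## A.1 PROOF OF LEMMA 3.1

Let $\mathcal N$ be the linear space of matrices of the form $F(x,l(y))+G(j(x),y)$. We first show that $\mathcal N\subseteq\overline{\mathcal R}_L$.

Choose $\pm1$-valued functions $\chi_1,\dots,\chi_L$ that span the functions of $l(y)$. Choose $\pm1$-valued functions $\xi_1,\dots,\xi_L$ that span the functions of $j(x)$. Since $\xi_i^2=\chi_i^2=1$, every element of $\mathcal N$ can be written as

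$$\sum_{i=1}^L\xi_i(x)\chi_i(y)\big(f_i(x)+g_i(y)\big).$$

The $i$-th summand is the limit, as $W\to\infty$, of $W\xi_i(x)\chi_i(y)\sin\big((f_i(x)+g_i(y))/W\big)$. This expression uses one angle, because $\sin(s+t)=\cos((s-\pi/2)-(-t))$ and each sign is absorbed by adding $\pi$ to a query or key. This proves the inclusion.

Now consider a twisted product $C\star(uv^\top)$. Write each column of $C$ in polar form and absorb its length into $v$. Then $C(j,l)=\cos(a_j-b_l)$ for suitable $b_l$, with $a_1=0$ and $a_2=\pi/2$. Put

$$\phi(s,t)=\cos\big(a_{j(x)}+s-b_{l(y)}-t\big).$$

Its mixed derivative at the origin is $C(j(x),l(y))$. The twisted product is therefore the limit, as $\epsilon\to0$, of

$$\epsilon^{-2}\big[\phi(\epsilon u(x),\epsilon v(y))-\phi(\epsilon u(x),0)-\phi(0,\epsilon v(y))+\phi(0,0)\big].$$

The first term lies in $\mathcal R_1$, and the other three lie in $\mathcal N$. Summing over the $r$ products shows that $X$ is a limit of matrices in $\mathcal R_r+\mathcal N\subseteq\overline{\mathcal R}_{r+L}$. The last set is closed. $\square$

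## A.2 PROOF OF THEOREM 3.2

**Lemma A.1.** *Let $p,\ell\ge1$ and $r=\ell p+1$. Take row classes of sizes $r$ and $p$, and column classes $l=0,\dots,\ell$ of size $r$ each. Then sums of $r$ twisted products are dense among the matrices of this shape.*

*Proof.* After an arbitrarily small perturbation, the target has the form

$$X=\begin{pmatrix}A_0&\cdots&A_\ell\\T_0A_0&\cdots&T_\ell A_\ell\end{pmatrix},$$

with $A_l\in\mathbb R^{r\times r}$ invertible and $T_l\in\mathbb R^{p\times r}$. For each $z\in\{1,\dots,r\}$, consider the system

$$T_l\,a=z^l\,b\qquad(0\le l\le\ell),\qquad a\in\mathbb R^r,\ b\in\mathbb R^p.\tag{3}$$

It has $(\ell+1)p$ equations and $(\ell+1)p+1$ unknowns. Its signed maximal minors form a solution $(a_z,b_z)$ that depends polynomially on the $T_l$. This solution is nonzero whenever the solution space is a line. Put $P=[a_1,\dots,a_r]$ and $Q=[b_1,\dots,b_r]$.

We claim that $\det P$ is not the zero polynomial. Index coordinates from 0, and take the matrices defined by $(T_la)(i)=a(\ell i+l)$ for $0\le i<p$. Eq. 3 becomes $a(\ell i+l)=z^l b(i)$. The case $l=0$ gives $b(i)=a(\ell i)$, and induction on $i$ gives $a(s)=z^sa(0)$ for $0\le s\le\ell p$. The solution space is therefore a line. Hence $P$ is a Vandermonde matrix with its columns multiplied by nonzero scalars, which proves the claim.

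A further small perturbation of the $T_l$ thus makes $P$ invertible. With $Z=\mathrm{diag}(1,\dots,r)$, Eq. 3 says that $T_lP=QZ^l$. Setting $V_l=P^{-1}A_l$ gives

$$A_l=PV_l,\qquad T_lA_l=QZ^lV_l.$$

So $X$ is a sum of $r$ twisted products. In the $z$-th one, $u=(a_z,b_z)$, the vector $v$ is row $z$ of $[V_0,\dots,V_\ell]$, and $C(1,l)=1$, $C(2,l)=z^l$. $\square$

**Upper Bound.** Take $p=\lceil(n-1)/(\ell+1)\rceil$. The shape in Lemma A.1 has $(\ell+1)p+1\ge n$ rows and $(\ell+1)(\ell p+1)\ge\ell n$ columns. Pad the target with zeros, apply Lemmas A.1 and 3.1, and delete the padding. Since $p\le(n-1+\ell)/(\ell+1)$, we obtain

$$\rho(X)\le\ell p+\ell+2\le\frac{\ell n}{\ell+1}+2\ell+1.$$

For $\ell=1$, the middle expression is $\lfloor n/2\rfloor+3$.

We use three facts about semialgebraic sets (Bochnak et al., 1998, Chapter 2). A polynomial image of such a set is semialgebraic and has no larger dimension. Taking the closure preserves dimension. The points added by the closure form a set of strictly smaller dimension.

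The set $\mathcal R_d$ is a polynomial image of a product of circles and lines. When it is dense, its complement therefore has measure zero. This gives exact representation for almost every matrix.

**Lower Bound.** For an $n\times n'$ matrix, Eq. 1 has $d(n+n')$ angles and $d$ weights. Shifting all queries and keys in one coordinate changes nothing, so $d$ of the angles may be fixed at zero. Hence

$$\dim\overline{\mathcal R}_d\le d(n+n').\tag{4}$$

If $d<nn'/(n+n')$, this set has measure zero. Taking $n'=\ell n$ completes the proof. $\square$

## A.3 ASSEMBLING A SIGN MATRIX FROM BLOCKS

Fix a block size $c$. By the bipartite Ramsey theorem, there is an $N_0=N_0(c)$ such that every $N_0\times N_0$ sign matrix contains a constant $c\times c$ submatrix. Remove such submatrices from $M$ greedily. This gives disjoint row groups $A_1,\dots,A_G$ and disjoint column groups $B_1,\dots,B_G$, all of size $c$, with $M$ constant on each $A_g\times B_g$. Fewer than $N_0$ rows and fewer than $N_0$ columns are left over.

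Assign two row classes and two column classes in any way. For each $g$, choose *frames* $E_g\in\mathbb R^{A_g\times t}$ and $H_g\in\mathbb R^{B_g\times t}$, and a twist $C_g\in\mathbb R^{2\times2}$. For $g\ne h$, call the block $A_g\times B_h$ **solvable** if there are $U\in\mathbb R^{A_g\times t}$ and $V\in\mathbb R^{B_h\times t}$ such that

$$C_h\star(UH_h^\top)+C_g\star(E_gV^\top)\tag{5}$$

has exactly the signs of $M$ on that block.

**Lemma A.2.** *If at most $\eta G^2$ blocks are unsolvable, then $M$ is the sign pattern of a sum of at most*

$$(t+1)N/c+2\sqrt\eta\,N+2N_0$$

*twisted products. If every $C_g$ is all ones, these are matrices of rank at most one.*

*Proof.* Let $U_{gh},V_{gh}$ solve block $(g,h)$, and set both to zero if the block is unsolvable. For each $k\le G$, define $N\times t$ matrices as follows.

- $\mathbf U_k$ equals $E_k$ on $A_k$, equals $\epsilon U_{gk}$ on $A_g$ for $g\ne k$, and is zero on leftover rows.
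- $\mathbf V_k$ equals $H_k$ on $B_k$, equals $\epsilon V_{kh}$ on $B_h$ for $h\ne k$, and is zero on leftover columns.

Then $X_\epsilon=\epsilon^{-1}\sum_kC_k\star(\mathbf U_k\mathbf V_k^\top)$ is a sum of $Gt$ twisted products. On a block $(g,h)$ with $g\ne h$, the terms $k=h$ and $k=g$ give Eq. 5, and all other terms are $O(\epsilon)$.

Let $\mathcal Z$ consist of the entries in unsolvable blocks, leftover rows and leftover columns. On $\mathcal Z$, the matrix $X_\epsilon$ tends to zero. We construct a matrix $Y$ of small rank that agrees with $M$ on $\mathcal Z$.

The unsolvable blocks contain at most $\eta N^2$ entries, so at most $\sqrt\eta N$ rows contain more than $\sqrt\eta N$ of them. Copy these rows and the leftover rows from $M$. Each remaining row has at most $s=\lfloor\sqrt\eta N\rfloor+N_0$ entries in $\mathcal Z$. Interpolate those entries by a polynomial of degree less than $s$ in the column index. The resulting $Y$ has rank at most $2\sqrt\eta N+2N_0$.

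Choose $\delta>0$ so small that adding $\delta Y$ changes no sign of Eq. 5 on any solvable block. Then choose $\epsilon$ small. The matrix $X_\epsilon+\delta Y$ has the right signs everywhere outside the diagonal blocks $A_g\times B_g$.

Finally, $M$ is constant on each diagonal block. Adding a large multiple of $\pm\mathbf 1_{A_g}\mathbf 1_{B_g}^\top$ corrects that block and changes nothing else. This costs $G\le N/c$ further terms. $\square$

## A.4 PROOF OF THEOREM 3.3

**Frames.** Fix $0<\gamma<1/2$ and an integer $b\ge2$. Put

$$c=2b,\qquad t=\lceil(1/2+\gamma)b\rceil,\qquad \eta=8b\,e^{-2\gamma^2b}.$$

Split each row group and each column group into two halves of size $b$, which serve as classes 1 and 2. Number the members of each half from 1 to $b$. Give every row and column an independent uniform sign $\sigma$. A member with number $i$ and sign $\sigma$ receives the frame row $\sigma\cdot(1,i,\dots,i^{t-1})$.

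A *segment* is the restriction of a row of $M$ to half of a column group, or of a column of $M$ to half of a row group. Call a segment *good* if, after multiplication by the signs $\sigma$ along it, it has at most $t-1$ sign changes. Such a sequence is the sign pattern of a polynomial of degree at most $t-1$. A good segment is therefore matched in sign by a linear combination of the frame columns.

The number of sign changes has distribution $\mathrm{Bin}(b-1,1/2)$, whatever $M$ is. By Hoeffding's inequality, a segment is bad with probability at most $e^{-2\gamma^2b}$. Each block has $8b$ segments. We can therefore fix the signs so that at most $\eta G^2$ blocks contain a bad segment.

**Twists.** For a large $\lambda$, set

$$C_g=\begin{pmatrix}\lambda^{2g}&1\\1&\lambda^{2g}\end{pmatrix}.$$

Consider a block $(g,h)$ whose segments are all good, and suppose that $g<h$. Choose $U$ row by row so that $UH_h^\top$ has the right signs wherever $j(x)=l(y)$. Choose $V$ row by row so that $E_gV^\top$ has the right signs wherever $j(x)\ne l(y)$. Each row of $U$ or $V$ has to match exactly one segment, so both choices are possible. Neither depends on $\lambda$.

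Substituting $(U,\lambda V)$ into Eq. 5 gives

$$\begin{cases}\lambda^{2h}\,UH_h^\top+\lambda^{2g+1}E_gV^\top,& j(x)=l(y),\\[2pt] UH_h^\top+\lambda\,E_gV^\top,& j(x)\ne l(y).\end{cases}$$

Since $2h>2g+1$, the term with the right sign dominates in both cases for large $\lambda$. If $g>h$, exchange the quarters assigned to $U$ and $V$, and substitute $(\lambda U,V)$. There are finitely many blocks, so one value of $\lambda$ works for all of them.

Lemmas A.2 and 3.1 now give

$$\rho_\pm(M)\le\Big(\frac14+\frac\gamma2+\frac1b+2\sqrt\eta\Big)N+2N_0+2.$$

Choosing $\gamma$ small and then $b$ large proves the upper bound.

**Lower Bound.** Warren (1968) shows that $s$ polynomials of degree at most 2 in $v\le s$ real variables have at most $(8es/v)^v$ sign patterns without zeros. The entries of an $N\times N$ matrix of rank at most $r$ are quadratic polynomials in $v=2Nr$ variables. Warren's bound is increasing in $v$ in this range. Hence, on any $s$ specified entries,

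$$\text{matrices of rank at most } \tfrac{s}{16N}\text{ realize at most }(64e)^{s/8}\text{ strict sign patterns.}\tag{6}$$

Since $64e<2^8$, this is an exponentially small fraction of all $2^s$ patterns. Take $s=N^2$, and recall that $d$ angles give rank at most $2d$. $\square$

## A.5 PROOF OF THEOREM 3.4

**Lemma A.3.** *Fix $1-1/\sqrt2<\gamma<1$, and put $t=\lceil\gamma c\rceil$. Let the entries of $E,H\in\mathbb R^{c\times t}$ be jointly algebraically independent over $\mathbb Q$. As $c\to\infty$, the space*

$$\mathcal T=\{UH^\top+EV^\top:U,V\in\mathbb R^{c\times t}\}$$

*realizes a $1-o(1)$ fraction of all $c\times c$ strict sign patterns.*

*Proof.* Regard the $c^2$ entries as linear functionals on $\mathcal T$, and consider their linear matroid. A linear dependence among them is a nonzero matrix $Z$ with $E^\top Z=0$ and $ZH=0$. The matroid has three properties.

- Its rank is $c^2-(c-t)^2\ge Rc^2$, where $R=1-(1-\gamma)^2>1/2$.
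- Every circuit has more than $t^2$ elements. Any $t$ rows of $E$ or of $H$ are independent, so every nonzero row or column of a dependence $Z$ has more than $t$ nonzero entries.
- It is invariant under row and column permutations. These permute the algebraically independent entries, so they preserve the vanishing of minors.

*A sharp threshold.* Let $I_p$ contain each entry independently with probability $p$. Let $h(p)$ be the probability that a fixed entry $e$ lies in the span of $I_p\setminus\{e\}$. By symmetry, $h$ does not depend on $e$. Differentiating the expected rank of $I_p$ gives $c^2(1-h(p))$, so

$$\int_0^1(1-h(p))\,dp\ge R.\tag{7}$$

The event defining $h$ is increasing. By Russo's formula, $h'(p)$ is the sum of the probabilities that the other entries are pivotal. Let $J$ be the largest of these probabilities. The inequality of Talagrand (1994) states that, for an increasing event,

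$$h'(p)\ge\kappa\,h(p)(1-h(p))\log(1/J),$$

with an absolute constant $\kappa>0$.

The permutations that fix $e$ have orbits of size at least $c-1$ on the other entries, so $J\le h'(p)/(c-1)$. Thus either $h'(p)\ge\sqrt{c-1}$ or $J\le(c-1)^{-1/2}$. In both cases, for large $c$,

$$h'(p)\ge\tfrac\kappa2\log(c-1)\,h(p)(1-h(p)).\tag{8}$$

Fix $1/2<p_1<p_2<R$. Suppose that $h(p_1)$ stays bounded away from zero along a subsequence. Eq. 8 then forces $h(p_2)\to1$ along it. The integral in Eq. 7 would be at most $p_2+o(1)$, a contradiction. Hence $h(p_1)\to0$.

*Almost all sets are flats.* The expected number of elements of $I_{p_1}$ that lie in a circuit of $I_{p_1}$ is $p_1c^2h(p_1)$. If this number is nonzero, it exceeds $t^2$. Therefore $I_{p_1}$ is dependent with probability at most $h(p_1)/\gamma^2=o(1)$.

We can obtain $I_{p_1}$ from $I_{1/2}$ by adding each missing entry with probability $2p_1-1$. If $I_{1/2}$ is not a flat, some missing entry lies in its span, and adding that entry creates a dependence. Consequently, $I_{1/2}$ fails to be a flat with probability at most $o(1)/(2p_1-1)$. The matroid thus has $(1-o(1))2^{c^2}$ flats.

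*From flats to signs.* The strict sign patterns realized by $\mathcal T$ correspond to the regions of its coordinate hyperplane arrangement. Their number is $\sum_F|\mu(\emptyset,F)|$, where $F$ ranges over the flats and $\mu$ is the Möbius function (Zaslavsky, 1975). Each summand is a nonzero integer (Rota, 1964). There are therefore at least as many sign patterns as flats. $\square$

To prove the theorem, fix $\gamma$ as in Lemma A.3 and fix $\eta>0$. Choose $c$ so that $\mathcal T$ misses at most an $\eta/2$ fraction of the sign patterns. In Appendix A.3, use the frames $E,H$ for every group, and use all-ones twists.

Let $M$ be uniformly random. For any fixed choice of ordered row and column groups, the blocks are independent and uniform. By Hoeffding's inequality, more than $\eta G^2$ of them are unsolvable with probability at most $e^{-\eta^2G^2/2}$.

There are at most $N(N!)^2$ choices of ordered groups with $G\ge(N-N_0)/c$. By a union bound, with probability $1-o(1)$ every such choice has at most $\eta G^2$ unsolvable blocks. This includes the Ramsey choice, which depends on $M$. Lemma A.2 then bounds the sign-rank by

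$$(\gamma+2/c+2\sqrt\eta)N+2N_0.$$

We may take $\gamma$ arbitrarily close to $1-1/\sqrt2$, $\eta$ arbitrarily small, and $c$ arbitrarily large. $\square$

## A.6 PROOF OF THEOREM 3.5

**Part 1.** Move $f$ slightly into $(0,1)$ and apply Theorem 3.2 to its matrix of logits. For binary $f$, apply Theorem 3.3 and scale $w$. In either case we obtain weights and angles that achieve error at most $\varepsilon/2$.

It remains to produce these angles from one embedding coordinate. Choose $\omega=(\omega^Q,\omega^K)\in\mathbb R^{2d}$ with rationally independent coordinates. By Kronecker's theorem, the line $\{s\omega:s\in\mathbb R\}$ is dense modulo $2\pi$. For each feature $x$, choose $s_x$ so that $s_x\omega$ approximates $(\theta^Q(x),\theta^K(x))$ closely enough to keep the total error at most $\varepsilon$.

Store $\delta s_x$ in the auxiliary coordinate, with $\delta>0$ as small as desired. The query and key projections multiply this coordinate by $\omega^Q/\delta$ and $\omega^K/\delta$, and ignore all others. The value projection discards it.

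**Part 2.** The number of ordered cross-field pairs is

$$s=N^2-\sum_jn_j^2\ge N(N-n_{\max}).$$

Let $d$ be the total head dimension. There are finitely many ways to divide it among heads and designate a head for each field. For each of them, the count behind Eq. 4 shows that the attainable logits on these $s$ pairs have a closure of dimension at most $2Nd$. The sigmoid is a diffeomorphism onto $(0,1)$. Almost every $f$ therefore requires $2Nd\ge s$, which is the first bound.

For binary $f$, error below $1/2$ forces the logits to have the right signs. The designated logits form a matrix of rank at most $2d$. To see this, expand each angle into its cosine and sine, and set a query's coordinates to zero outside its own head. By Eq. 6, some $f$ requires $2d>s/(16N)$, which is the second bound.

**Part 3.** The head of field $j$ must approximate an $n_j\times(N-n_j)$ table by itself. By Eq. 4, for almost every $f$ its dimension is at least $n_j(N-n_j)/N$. Summing over the fields gives $s/N\ge N-n_{\max}$. $\square$
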